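# How Accurately Can Coin Flips Sample a Gibbs Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unadjusted Langevin algorithm (ULA) adds a Gaussian vector to every gradient step. We ask what is lost when this vector is replaced by arbitrary noise, such as fair coin flips. The lattice central limit theorem suggests an error of order $\sqrt\alpha$ at step-size $\alpha$. We show that this barrier is absent for every smooth dissipative drift. For constant and decreasing step-sizes, the law of the iterates has an expansion of arbitrary order around the stationary density of the limiting diffusion, uniformly in time. It holds in Wasserstein-1 distance, over convex sets, and in total variation at every polynomial resolution. It requires neither convexity nor regularity of the noise. In particular, coin flips sample at first order, and two noises sharing $n+1$ moments give laws at distance $O(\alpha^{n/2})$, which is sharp. For strongly convex potentials with bounded third derivatives, we also obtain a Wasserstein-2 bias of the optimal order $\sqrt d\,\alpha$.

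The main step is an ergodic theorem whose rate does not depend on the resolution. Dissipativity forces the drift to have an invertible Jacobian somewhere. There, commutators of the random steps produce displacements at every polynomial scale, and these erase the arithmetic structure of the noise.

## 1 Introduction

Given a drift $F:\mathbb R^d\to\mathbb R^d$, step-sizes $\alpha_k$, and centered i.i.d. vectors $\chi_k$ with covariance $\Sigma$, consider
$$z_{k+1}=z_k+\alpha_kF(z_k)+\sqrt{\alpha_k}\,\chi_k. \tag{1}$$
This recursion discretizes the diffusion
$$dX_t=F(X_t)\,dt+\Sigma^{1/2}dW_t. \tag{2}$$
If $F=-\nabla U$ and $\Sigma=2I$, the stationary law of (2) is the Gibbs distribution $\pi\propto e^{-U}$. If the noise is also Gaussian, (1) is ULA.

Haque, Wang, Zhang and Maguluri [HWZM26] arrive at the linear case of (1) while studying stochastic approximation (SA). They call it DOUG, for discrete Ornstein–Uhlenbeck process with generalized noise, and show that it is within $O(\sqrt{\alpha_k}\log(1/\alpha_k))$ of a Gaussian. They ask how nonlinear DOUG converges to the Gibbs distribution. They also ask whether matching $n+1$ Gaussian moments improves their rates to $\alpha_k^{n/2}$. Both problems lead to one question:

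> *In the long run, does anything about the noise matter besides its moments?*

We show that, to every polynomial order in the step-size, nothing else matters.

### 1.1 Lattice Noise and Langevin Dynamics

For sums of independent variables the answer is different. Take $F=0$, a constant step-size and lattice noise. Then $z_k$ lives on a lattice with mesh of order $\sqrt\alpha$. Its Wasserstein distance from a fixed bounded density is $\Omega(\sqrt\alpha)$, however many moments are matched.

A drift deforms this lattice, but the law remains atomic. A nonconvex potential can also have flat regions, where (1) is exactly a random walk, and expanding regions, where microscopic errors grow. Our results say that confinement alone removes the obstruction.

### 1.2 Main Contributions

**Expansion for nonlinear DOUG:** With $n+2$ finite moments, we describe the law of $z_k$ up to $O(\alpha_k^{n/2})$ and a transient term (Theorem 4.1). The drift may be non-gradient and non-contractive.

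**Exact rates under moment matching:** If two noises share $n+1$ moments and differ in the next, their iterates are at distance of exact order $\alpha_k^{n/2}$ (Corollary 4.3 and Proposition 4.4). This answers the second question of [HWZM26] for the recursion (1).

**Optimal dependence on dimension:** For strongly convex targets, $\tilde O(\sqrt d/\epsilon)$ steps reach Wasserstein-2 accuracy $\epsilon$, with one random bit per coordinate and step (Theorem 4.5).

**Convergence in total variation:** With a smooth initial law and steps $\alpha/(k+K)$, coin flips converge in ordinary total variation at rate $1/k$, for all large $\alpha$ outside a countable set (Corollary 5.1).

## 2 Related Literature

**Langevin algorithms with Gaussian noise:** First-order bounds appear in [DM19, PP23]. A $\sqrt d$ dependence was obtained under a third-derivative condition in [LZT22], and [PeW26] needs no such condition. Stochastic gradients are treated in [PaW26]. All these works inject Gaussian noise at every step.

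**Langevin algorithms with general noise:** For state-dependent noise, [CBJ19] proves order $\alpha^{1/2}$ under strong convexity, and [CYBJ20] proves order $\alpha^{1/8}$ without it. Our noise is additive, and our constants are explicit only in Theorem 4.5. In return, we pass the exponent $1/2$.

**Expansions for Euler schemes:** Long-time error analysis for smooth test functions is classical [TT90, MST10, DF12], and our correctors are built as in those works. For irregular test functions, [BT96] assumes Gaussian increments. The results of [BR16, Rey24] assume that the noise dominates a multiple of Lebesgue measure on a ball, which excludes discrete laws.

**Origins of the techniques:** Estimating differences along commutators goes back to Hörmander [Hör67]. Iterating commutators to reach fine scales is the Solovay–Kitaev idea, used for compact groups in [Dol02, Var13]. Gaussian regularization at a polynomial scale appears in [BR16, Rey24]. Comparing one step against a smooth reference law, as we do for Theorem 4.5, follows [Zha18, CBJ19].

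## 3 Problem Setup

Let $\mu_k$ be the law of $z_k$, and $P_{j,k}$ the transition kernel from time $j$ to time $k$. We identify densities with measures and write $\mathcal S$ for the Schwartz space. Put $w(x)=1+|x|$. For a signed measure $\sigma$ and $0<\delta\le1$, define
$$\|\sigma\|_w=\int w\,d|\sigma|,\qquad \|\sigma\|_{(\delta)}=\sup\{|\sigma(f)|:\ |f|\le w,\ \mathrm{Lip}(f)\le1/\delta\}.$$
We call the second norm *total variation at resolution $\delta$*. It dominates the Wasserstein-1 distance $d_{\mathcal W}$. It also dominates total variation after convolution with $\mathcal N(0,\delta^2I)$. We write $d_{\mathcal C}$ for the largest discrepancy over convex sets, and $\mathsf d=d_{\mathcal W}+d_{\mathcal C}$.

**Assumption 3.1.** The drift $F$ is smooth, and each of its derivatives of order at least one is bounded. There are $Q\succ0$ and $c_0,C_0>0$ with $\langle F(x),Qx\rangle\le-c_0|x|^2+C_0$.

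*Remark.* This covers Hurwitz linear drifts and potentials with any number of wells. We use the following standard facts about the semigroup $\mathcal P_t$ of (2). It has a positive, jointly continuous density $q_t(x,y)$ and a unique stationary law $\pi$. Moreover, for some $c_1>0$ and all $p\ge1$ (see [MT93]),
$$\mathcal P_tw^p\le C_pw^p,\qquad \|\mathcal P_t(x,\cdot)-\pi\|_{TV}\le Cw(x)^2e^{-2c_1t}. \tag{3}$$

**Assumption 3.2.** The $\chi_k$ are i.i.d. and independent of $z_0$, with mean zero and covariance $\Sigma\succ0$. For an integer $n\ge1$, $\mathbb E|\chi_0|^{n+2}<\infty$. Also $\mathcal E_0:=\mathbb Ew(z_0)<\infty$.

**Assumption 3.3.** The step-sizes are $\alpha_k=\alpha/(k+K)^\xi$ with $\xi\in[0,1]$.

Set
$$t_k=\sum_{l<k}\alpha_l,\qquad \varepsilon_k=\frac{\xi}{(k+K)\alpha_k}.$$
The sequence $\varepsilon_k$ is nonincreasing. Its limit $\varepsilon_\infty$ is $0$ if $\xi<1$ and $1/\alpha$ if $\xi=1$.

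We say that *the steps are small* to mean that $\alpha$ is small enough when $\xi=0$, and that $K$ is large enough when $\xi>0$. Unless stated otherwise, constants and thresholds may depend on $F$, the noise law, $\xi$, the exponents in the statement and, when $\xi>0$, on $\alpha$. They do not depend on $k$, $K$ or $z_0$.

## 4 Long-Time Behavior of Nonlinear DOUG

**Theorem 4.1.** *Under Assumptions 3.1–3.3, there are $c>0$ and a countable set $\mathcal A$, depending only on $(F,\Sigma)$, with the following property. For every $N\ge1$, if the steps are small, then*
$$\|\mu_k-\rho_k\|_{(\alpha_k^N)}\le C\alpha_k^{n/2}+C\mathcal E_0e^{-ct_k}\qquad\text{for all }k\ge0 \tag{4}$$
*in each of the following cases.*

1. *When $\xi=0$, with $\rho_k=\pi+\sum_{j=1}^{n-1}\alpha^{j/2}p_{j,0}$.*
2. *When $\xi\in(0,1)$, with $\rho_k=\pi+\sum_{j=1}^{n-1}\sum_{l=0}^{l_*}\alpha_k^{j/2}\varepsilon_k^l\,p_{j,l}$ and $l_*=\lfloor n\xi/(2-2\xi)\rfloor$.*
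3. *When $\xi=1$, $c\alpha>n/2$ and $\alpha\notin\mathcal A$, with $\rho_k=\pi+\sum_{j=1}^{n-1}\alpha_k^{j/2}p_{j,0}$.*

*The correctors $p_{j,l}\in\mathcal S$ have integral zero and are determined by (18) below. They depend on the noise only through its moments of order at most $j+2$, and on $\alpha$ only in case 3. The bound (4) also holds for $\mathsf d(\mu_k,\rho_k)$.*

Some limit on the resolution is necessary, since $\mu_k$ may be finitely supported. The next three statements are understood in any of the three cases above, with small steps.

### 4.1 Rate of convergence to the Gibbs distribution

**Corollary 4.2.** *With three finite moments, $\mathsf d(\mu_k,\pi)\le C\sqrt{\alpha_k}+C\mathcal E_0e^{-ct_k}$. With four finite moments and vanishing third moments,*
$$\mathsf d(\mu_k,\pi)\le C\alpha_k+C\mathcal E_0e^{-ct_k}.$$

Thus coin flips have the same order of bias as Gaussian increments, for every potential covered by Assumption 3.1.

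### 4.2 Moment matching

Let $\mu_k'$ be the law obtained from the same $z_0$ with a second noise $\chi'$ satisfying Assumption 3.2.

**Corollary 4.3.** *If $\chi$ and $\chi'$ have the same moments up to order $n+1$, then*
$$\mathsf d(\mu_k,\mu_k')\le C\alpha_k^{n/2}+C\mathcal E_0e^{-ct_k}.$$

For example, take $F(x)=Hx$ with $H$ Hurwitz, $z_0$ deterministic and $\chi'$ Gaussian. Then $\mu_k'$ is the Gaussian with the mean and covariance of $z_k$. We obtain the rate proposed in [HWZM26], even for lattice noise.

### 4.3 Lower bound on the convergence rate

**Proposition 4.4.** *In Corollary 4.3, suppose that Theorem 4.1 applies to both noises with $n+1$ in place of $n$, and that they differ in a moment of order $n+2$. Then, for some $c'>0$,*
$$d_{\mathcal W}(\mu_k,\mu_k')\ge c'\alpha_k^{n/2}-C\mathcal E_0e^{-ct_k}.$$

The exponent is therefore exact for every admissible drift.

### 4.4 Dependence on the dimension

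The following result has a separate proof and does not need Assumption 3.1.

**Theorem 4.5.** *Let $F=-\nabla U$ and $\pi\propto e^{-U}$, where $U\in C^3$ satisfies*
$$0\prec\lambda I\preceq\nabla^2U\preceq LI,\qquad \max_i|\partial_i^3U|\le M,\qquad |\nabla\Delta U|\le M\sqrt d.$$
*Let the coordinates of $\chi_k$ be i.i.d., symmetric, of variance $2$ and bounded by $b$. For a constant step-size $\alpha\le1/(6L)$,*
$$d_{\mathcal W_2}(\mu_k,\pi)\le(1-\lambda\alpha)^kd_{\mathcal W_2}(\mu_0,\pi)+C_b\,\frac{L^{3/2}+M}{\lambda}\,\sqrt d\,\alpha,$$
*where $C_b$ depends only on $b$.*

Both third-derivative conditions hold if $\nabla^2U$ is $M$-Lipschitz in Frobenius norm. For fixed $\lambda,L,M$, choosing $\alpha\asymp\epsilon/\sqrt d$ gives accuracy $\epsilon$ in $\tilde O(\sqrt d/\epsilon)$ steps.

The order $\sqrt d\,\alpha$ is optimal. For $U=|x|^2/2$, each coordinate has stationary variance $(1-\alpha/2)^{-1}$, so the bias is at least $\sqrt d\,\alpha/4$.

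## 5 Applications

### 5.1 Convergence in total variation

**Corollary 5.1.** *In case 3 of Theorem 4.1, let $K$ be large and let $z_0$ have a density in $W^{1,1}$. Then $\|\mu_k-\rho_k\|_{TV}=O(k^{-n/2})$ as $k\to\infty$. In particular, coin flips give $\|\mu_k-\pi\|_{TV}=O(1/k)$ when $c\alpha>1$ and $\alpha\notin\mathcal A$.*

Here the implied constant may depend on $K$ and $z_0$. A single Gaussian draw at initialization is all the continuous randomness needed.

### 5.2 Constant step-size

For small $\alpha$, the chain is Feller and satisfies the drift bound (15). It therefore has invariant laws, and they all have a finite mean. Start from any one of them, say $\pi_\alpha$, and let $k\to\infty$ in (4). This gives
$$\mathsf d\Big(\pi_\alpha,\ \pi+\sum_{j=1}^{n-1}\alpha^{j/2}p_{j,0}\Big)\le C\alpha^{n/2}.$$
Richardson–Romberg extrapolation is thus valid for probabilities of convex sets, even with discrete noise.

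## 6 Loss of Memory at Fine Scales

### 6.1 Smoothing near a regular point of the drift

Fix a starting index $j$, and write $h=\alpha_j$ and $\varepsilon=\varepsilon_j$. Then
$$\alpha_{j+l}=h\,a(lh)^2,\qquad a(\tau)=(1+\varepsilon\tau/\xi)^{-\xi/2},$$
with $a=1$ if $\xi=0$. On space-time, define
$$V_0=\partial_\tau+a(\tau)^2F\cdot\nabla,\qquad V_i=a(\tau)\partial_i\quad(1\le i\le d).$$
We use the convention $[X,Y]=DX\,Y-DY\,X$. Brackets of length at least two have no time component. For $m\ge2$, let $\mathcal G_m(\varepsilon)$ be the open set of points $x$ such that the brackets of length at least $m$ span $\mathbb R^d$ at $(0,x)$.

**Lemma 6.1.** *There are an open ball $B$ and a countable set $\mathcal A$ such that, if $\xi<1$ or $\alpha\notin\mathcal A$, then $B\setminus\mathcal G_m(\varepsilon_\infty)$ is Lebesgue-null for every $m$.*

**Proposition 6.2.** *Let $N\ge1$ and $m>5N$, and let $\mathcal K\subset\mathcal G_m(\varepsilon_\infty)$ be compact. Run (1) from time $j$ with each $\chi_l$ conditioned on $|\chi_l|\le h^{-2/5}$. If the steps are small and $1\le t_k-t_j\le2$, then*
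$$\big|\mathbb E[e^{i\theta\cdot z_k}\mid z_j=x]\big|\le C(1+|\theta|)^{-d-1}\qquad(x\in\mathcal K,\ |\theta|\le h^{-N}).$$

### 6.2 An ergodic theorem at every polynomial resolution

**Theorem 6.3.** *There are $c,C>0$, depending only on $(F,\Sigma)$, with the following property. Fix $N\ge1$ and $A>0$. If $\xi=1$, assume $\alpha>A$ and $\alpha\notin\mathcal A$. If the steps are small, then*
$$\|\sigma P_{j,k}\|_{(\alpha_k^N)}\le Ce^{-c(t_k-t_j)}\|\sigma\|_w$$
*whenever $\sigma(\mathbb R^d)=0$ and $0\le t_k-t_j\le A\log(1/\alpha_k)$.*

The results of this section use only three moments of the noise.

## 7 Proof Sketch

**Damping high frequencies.** Evolve a wave of frequency $R$ backwards in time. If it loses little $L^2$ energy, it is nearly invariant under the random steps, and hence under their commutators. We build a commutator of bounded length that moves points by about $1/R$ across the wavefronts. The wave cannot be nearly invariant under this map, so it must lose energy quickly.

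**From local smoothing to ergodicity.** The constants in Proposition 6.2 deteriorate as $N$ grows. We use them only to justify dominated convergence towards the density of (2). The resulting minorization constant is that of the diffusion and does not depend on $N$. We can therefore insert Gaussian perturbations small enough to remain invisible after a logarithmic time of exponential growth, without slowing the mixing.

**Putting the pieces together.** We construct smooth $\rho_k$ that follow the recursion up to $O(\alpha_k^{1+n/2})$ per step. All derivatives fall on $\rho_k$, so the noise needs only moments. Theorem 6.3 then sums these errors.

## 8 Conclusion and Future Work

For every smooth dissipative drift, the moments of the noise determine the long-time law of (1) to all polynomial orders. We leave three questions open.

1. **Explicit constants without convexity:** Theorem 4.1 relies on compactness and gives no dependence on the dimension.
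2. **Beyond polynomial resolution:** We do not prove that $\pi_\alpha$ is unique or has a density. Already for a quadratic potential on the line, it is a Bernoulli convolution.
3. **Exceptional step-sizes:** We do not determine when $\mathcal A$ can be taken empty.

## Appendix A. Proof of the Main Results

### A.1 Proof of Lemma 6.1

For each $y$, we have $\langle F(x)-y,Qx\rangle<0$ on a large ellipsoid. Brouwer's theorem then shows that $F$ is onto. By Sard's theorem $F$ has a regular value, so $DF$ is invertible on some ball $B$.

Let $\varepsilon=0$ and $x\in B$, and put $Y=V_0-\sum_iF_i(x)V_i$. For a spatial field $W$ that does not depend on $\tau$, we have $[Y,W](x)=DF(x)W(x)$. Hence
$$\mathrm{ad}_Y^{m-1}V_i(x)=DF(x)^{m-1}e_i.$$
These vectors form a basis, and each is a linear combination of brackets of length $m$. Thus $B\subset\mathcal G_m(0)$, which settles the case $\xi<1$.

Now let $\xi=1$. The value of a bracket at $(0,x)$ is a polynomial in $\varepsilon$. For fixed $m$, cover $B$ by countably many open subsets $O$, on each of which a fixed determinant $D(x,\varepsilon)$ of such brackets satisfies $D(x,0)\ne0$. Every $x\in O$ lies in at most $\deg D$ of the sets $\{D(\cdot,\varepsilon)=0\}$. The measures of these sets in $O$ therefore sum to at most $|O|\deg D$, and only countably many are positive. Collect the corresponding values $\alpha=1/\varepsilon$, over all $O$ and $m$, to form $\mathcal A$. ∎

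### A.2 Proof of Proposition 6.2

Relabel time so that $j=0$. By compactness, it suffices to treat $x$ near a fixed $x_*\in\mathcal K$. Balls $B_r$ are centered at $x_*$. We may assume that $R=|\theta|$ is large. The symbol $O(R^{-\infty})$ means $O(R^{-s})$ for every $s$, uniformly in $h$.

Let $\Delta,\Delta_0,\Delta_1,\dots$ be independent copies of $\sqrt h$ times the conditioned noise. The third moment gives
$$|\Delta|\le h^{1/10},\qquad \mathbb E|\Delta|^2\le Ch,\qquad |\mathbb E\Delta|\le Ch^{13/10}.$$
For bounded deterministic weights $b_l$, $p\ge2$ and $h^{1/5}\le t\le1$, the inequalities of Doob and Rosenthal yield
$$\mathbb E\max_{i\le t/h}\Big|\sum_{l<i}b_l\Delta_l\Big|^p\le C_p\big(t^{p/2}+th^{(p-2)/10}\big)\le C_p't^{p/2}. \tag{5}$$

**Step 1: Localization.** Choose $d$ brackets, with lengths in some range $[m,m']$, that form a basis at $(0,x_*)$ when $\varepsilon=\varepsilon_\infty$. Put
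$$\ell=R^{-1/(2m')},\qquad k_1=\lfloor\ell/h\rfloor.$$
Condition on the noise from time $k_1$ onwards. Then $\theta\cdot z_k=R\varphi(z_{k_1})$ for a real function $\varphi$. The additive noise disappears when (1) is differentiated. Gronwall's inequality therefore bounds every derivative of $\varphi$ of order at least one, and bounds $|\nabla\varphi|$ from below, uniformly in the noise.

Consequently there are fixed $r,c_*>0$ such that, for $\varepsilon$ near $\varepsilon_\infty$, one of the chosen brackets $W$ satisfies
$$|\nabla\varphi\cdot W|\ge c_*\quad\text{on }[0,r]\times B_{4r}. \tag{6}$$

By (5), a trajectory started in $B_r$ leaves $B_{2r}$ by time $k_1$ with probability $O(R^{-\infty})$. For these first $k_1$ steps we may thus multiply $F$ by a smooth compactly supported function equal to one on $B_{5r}$. We also modify $a$ away from $\tau=0$, so that it is bounded on $\mathbb R$ with all its derivatives.

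Take $\psi\in C_c^\infty(B_{3r})$ equal to one on $B_{2r}$, and define
$$u_l(x)=\mathbb E\big[(\psi e^{iR\varphi})(z_{k_1})\mid z_l=x\big],\qquad v_l=e^{-iR\varphi}u_l\qquad(0\le l\le k_1).$$
It suffices to prove $\|u_0\|_\infty\le CR^{-d-1}$.

The random map from time $l$ to time $k_1$ equals $x+S+O(\ell)$ in every $C^s$ norm, where $S$ is a weighted sum as in (5). The preimage of $\operatorname{supp}\psi$ under this map has bounded volume. Differentiating under the expectation gives
$$\|v_l\|_{H^s}\le C_s\,\mathbb E\big(1+R(|S|+\ell)\big)^s\le C_s'(R\sqrt\ell)^s.$$
So the part of $v_l$ with frequencies above $R\ell^{1/4}$ is $O(R^{-\infty})$ in every Sobolev norm. It follows that
$$\|\nabla v_l\|_2\le R\ell^{1/4}\|u_l\|_2+O(R^{-\infty}),\qquad \|u_l\|_\infty\le CR^{d/2}\|u_l\|_2+O(R^{-\infty}). \tag{7}$$
The same representation and (5) give
$$\|u_l\|_{L^2(B_{4r}^c)}=O(R^{-\infty}). \tag{8}$$

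**Step 2: Energy.** Write $u(lh,x)=u_l(x)$, and introduce the space-time step
$$\Phi_\Delta(\tau,x)=\big(\tau+h,\ x+ha(\tau)^2F(x)+a(\tau)\Delta\big).$$
Then $u=\mathbb E\,u\circ\Phi_\Delta$, and the spatial Jacobian of $\Phi_\Delta$ is $1+O(h)$. Hence
$$\mathfrak e_l:=\mathbb E\|(u\circ\Phi_\Delta-u)(lh,\cdot)\|_2^2\le(1+Ch)\|u_{l+1}\|_2^2-\|u_l\|_2^2.$$
Iterating this inequality gives
$$\|u_l\|_2^2+\sum_{l\le i<l'}\mathfrak e_i\le C\|u_{l'}\|_2^2\qquad(l\le l'\le k_1). \tag{9}$$

Divide $[0,k_1h]$ into $M_0$ equal windows, where $M_0$ is a constant chosen in Step 4. Fix a window $[s_-,s_+]$, and let $\mathcal D$ be the sum of the $\mathfrak e_l$ over the steps contained in it. Let $I\subset I'$ be the concentric intervals of relative lengths $1/3$ and $2/3$. For $J\in\{I,I'\}$ and a map $\gamma$ that shifts time by a multiple of $h$, set
$$D_J(\gamma)^2=h\sum_{lh\in J}\|(u\circ\gamma-u)(lh,\cdot)\|_2^2.$$

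Let $p$ be the length of $W$. Choose $t\in h\mathbb N$ with $\eta/2\le Rt^p\le\eta$, where the constant $\eta>0$ satisfies $\eta\|\nabla\varphi\cdot W\|_\infty\le1$. Since $m>5N$, this is possible for large $R$, and
$$h^{1/5}\le t\le C\ell^2.$$

**Step 3: A commutator that almost preserves $u$.** We construct a time-preserving map $\gamma$ with
$$\gamma=\mathrm{id}+t^p\big(W+O(\sqrt t)\big),\qquad D_I(\gamma)^2\le Ct\mathcal D. \tag{10}$$
In this step, error terms for maps hold in every $C^s(\mathbb R^{1+d})$ norm.

*Translations.* Since $\Sigma\succ0$, the support of the noise contains $d+1$ affinely independent points. Small fixed balls around them have positive probability, and $\mathbb ED_{I'}(\Phi_\Delta)^2\le h\mathcal D$. So we can pick $\Delta^{(0)},\dots,\Delta^{(d)}$, with $\Delta^{(i)}/\sqrt h$ in the $i$th ball, such that
$$D_{I'}(\Phi_{\Delta^{(i)}})^2\le Ch\mathcal D. \tag{11}$$
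Let $T_y(\tau,x)=(\tau,x+a(\tau-h)y)$. Then $T_yT_{y'}=T_{y+y'}$ and $\Phi_{\Delta^{(i)}}\Phi_{\Delta^{(0)}}^{-1}=T_{\Delta^{(i)}-\Delta^{(0)}}$.

The differences $\Delta^{(i)}-\Delta^{(0)}$ generate a lattice $\Lambda$ that comes within $O(\sqrt h)$ of every point. If $y\in\Lambda$ and $|y|=O(\sqrt t)$, then $T_y$ is a product of $O(\sqrt{t/h})$ maps $\Phi_{\Delta^{(i)}}^{\pm1}$. Take $y_i\in\Lambda$ nearest to $te_i$. Since $\sqrt h\le t^{3/2}$,
$$g_i:=T_{y_i}=\mathrm{id}+t\big(V_i+O(\sqrt t)\big).$$

*The drift.* Let $q=t/h$, $\Psi=\Phi_{\Delta_{q-1}}\cdots\Phi_{\Delta_0}$ and $S_i=\sum_{l<i}\Delta_l$. Along a trajectory, $u$ is a martingale. Orthogonality of its increments and a change of variables give
$$\mathbb E\|(u\circ\Psi-u)(lh,\cdot)\|_2^2\le C(\mathfrak e_l+\dots+\mathfrak e_{l+q-1}).$$
Sum over $lh\in I'$. By Markov's inequality and (5), we can fix one realization such that
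$$D_{I'}(\Psi)^2\le Ct\mathcal D,\qquad \max_{i\le q}|S_i|\le C\sqrt t. \tag{12}$$
For this realization, summation by parts gives
$$\sum_{l<i}a(\tau+lh)\Delta_l=a(\tau+(i-1)h)S_i+O(t^{3/2}).$$
All intermediate positions are therefore $x+O(\sqrt t)$, and the drift terms sum to $ta(\tau)^2F(x)+O(t^{3/2})$. Take $y\in\Lambda$ nearest to $-S_q$. Then $T_y$ cancels the noise, and
$$g_0:=T_y\Psi=\mathrm{id}+t\big(V_0+O(\sqrt t)\big).$$

*The commutator.* Form the iterated commutator $\gamma$ of $g_0,\dots,g_d$ that corresponds to $W$. It preserves time, and Lemma B.3 gives the first part of (10).

For the second part, write $\gamma=\gamma_\nu\cdots\gamma_1$ as a product of $O(1)$ factors $\Psi^{\pm1}$ and $O(\sqrt{t/h})$ factors $\Phi_{\Delta^{(i)}}^{\pm1}$. Every partial product has spatial Jacobian in $[1/2,2]$. It shifts time by $O(t)=o(|I|)$, so it maps $I$ into $I'$. We have the identities
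$$u\circ\gamma-u=\sum_i(u\circ\gamma_i-u)\circ\gamma_{i-1}\cdots\gamma_1,\qquad u\circ g^{-1}-u=-(u\circ g-u)\circ g^{-1}.$$
Together with (11) and (12), they give
$$D_I(\gamma)\le C\sqrt{t\mathcal D}+C\sqrt{t/h}\,\sqrt{h\mathcal D}.$$
This proves (10).

**Step 4: Decay.** On the time slice $lh\in I$,
$$u_l\circ\gamma-u_l=\big(e^{iR(\varphi\circ\gamma-\varphi)}-1\big)u_l+e^{iR\varphi\circ\gamma}(v_l\circ\gamma-v_l).$$
The phase in the first term is $Rt^p(\nabla\varphi\cdot W+O(\sqrt t))$. By (6) and the choice of $t$, its absolute value on $B_{4r}$ lies between a positive constant and $2$. By (7), the second term has $L^2$ norm at most
$$Ct^p\|\nabla v_l\|_2\le C\ell^{1/4}\|u_l\|_2+O(R^{-\infty}).$$
Using (8) and absorbing this term, we obtain
$$\|u_l\|_2\le C\|u_l\circ\gamma-u_l\|_2+O(R^{-\infty}). \tag{13}$$

Let $Z(s)=\max_{lh\le s}\|u_l\|_2^2$. Combining (9), (13) and (10),
$$\ell Z(s_-)\le Ch\sum_{lh\in I}\|u_l\|_2^2\le Ct\mathcal D+O(R^{-\infty})\le C\ell^2Z(s_+)+O(R^{-\infty}).$$
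Each window thus gains a factor $C\ell$, and $\|u_0\|_2^2\le C\ell^{M_0}$. Take $M_0=2m'(3d+2)$. Then (7) gives $\|u_0\|_\infty\le CR^{-d-1}$. ∎

### A.3 Proof of Theorem 6.3

Since $\alpha_l/\alpha_{l+1}\le e^{\alpha_l\varepsilon_l}$, we have
$$\alpha_l\le\alpha_ke^{\varepsilon_0(t_k-t_l)}\qquad(l\le k). \tag{14}$$
Let $\mathcal V(x)=\langle x,Qx\rangle^{1/2}$. For small steps, Assumption 3.1 gives $P_{l,l+1}\mathcal V^2\le(1-2c_2\alpha_l)\mathcal V^2+C\alpha_l$. Hence
$$P_{j,k}\mathcal V\le e^{-c_2(t_k-t_j)}\mathcal V+C, \tag{15}$$
with constants depending only on $(F,\Sigma)$.

We use Harris' theorem in the following form [HM11, Theorem 1.3]. Suppose a kernel satisfies $P\mathcal V\le\gamma_0\mathcal V+b_0$ with $\gamma_0<1$. Suppose also that $P(x,\cdot)\ge\beta\nu$ on $\{\mathcal V\le L_0\}$, where $\beta>0$, $\nu$ is a probability measure and $L_0>2b_0/(1-\gamma_0)$. Then $P$ contracts measures of total mass zero by a factor $\bar\gamma<1$ in the norm $\int(1+\beta'\mathcal V)\,d|\sigma|$. The numbers $\bar\gamma$ and $\beta'>0$ depend only on $\gamma_0,b_0,\beta,L_0$.

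**Blocks.** A *phase* is a shortest run of consecutive steps whose step-sizes sum to at least one. A *block* consists of two phases, followed by the addition of an independent $\mathcal N(0,\delta^2I)$ vector with $\delta\le1$. By (15), all blocks satisfy the drift condition with the same $\gamma_0,b_0$. Fix $L_0$ accordingly, and put
$$\beta_1=\min_{\mathcal V(x)\le L_0}\mathcal P_1(x,B),\qquad \beta_2=\min_{x\in\bar B,\ |y|\le1}q_1(x,y).$$
These numbers are positive and depend only on $(F,\Sigma)$.

**Minorization.** Fix any $N_1\ge1$. Suppose that $h^{N_1}\le\delta\le h$, where $h$ is the first step-size of the second phase. We claim that, for small steps, the block kernel $P$ satisfies
$$P(x,dy)\ge\tfrac1{16}\beta_1\beta_2\,\mathbf 1_{|y|\le1}\,dy\qquad\text{when }\mathcal V(x)\le L_0. \tag{16}$$

Take $m>10N_1$. By Lemma 6.1, there is an open set $O$ with compact closure in $B\cap\mathcal G_m(\varepsilon_\infty)$ such that $\mathcal P_1(x,O)\ge\beta_1/2$ on $\{\mathcal V\le L_0\}$.

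As the steps tend to zero and the starting point tends to $x$, the endpoint of a phase converges in law to $\mathcal P_1(x,\cdot)$. This follows from the invariance principle and Gronwall's inequality. By the portmanteau theorem and compactness, the first phase ends in $O$ with probability at least $\beta_1/4$.

In the second phase, the conditioning event of Proposition 6.2 has probability $1-O(h^{1/5})$, so the conditioned endpoint has the same weak limit. After the Gaussian is added, its characteristic function is bounded by $C(1+|\theta|)^{-d-1}$ for all $\theta$:

- for $|\theta|\le h^{-2N_1}$, this is Proposition 6.2 with $\mathcal K=\bar O$;
- for larger $\theta$, we have $e^{-\delta^2|\theta|^2/2}\le e^{-|\theta|/2}$.

By Fourier inversion and dominated convergence, its density tends to $q_1(x,y)$, uniformly in $x\in\bar O$ and in $y$. So the unconditioned law dominates $\frac14\beta_2\mathbf 1_{|y|\le1}dy$, which proves (16).

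Only the threshold for small steps depends on $N_1$. Apply Harris' theorem to each complete block between $j$ and $k$, and (15) to the remaining steps. The perturbed kernel $\tilde P_{j,k}$ satisfies
$$\|\sigma\tilde P_{j,k}\|_w\le Ce^{-c(t_k-t_j)}\|\sigma\|_w, \tag{17}$$
with $c,C$ depending only on $(F,\Sigma)$. We decrease $c$ so that $c\le\min(c_1,c_2)$.

**Removing the perturbation.** Let $L_F=\mathrm{Lip}(F)$, and choose
$$\delta=\alpha_k^{N+(L_F+c)A+1}.$$
For small steps, $A\varepsilon_0$ stays below a constant smaller than one. By (14), $\alpha_k\le\alpha_l\le\alpha_k^{1-A\varepsilon_0}$ for $j\le l\le k$. So one value of $N_1$ serves all blocks, and (17) applies.

Couple the perturbed and original chains through the same noise. Their expected distance at time $k$ is at most $C(t_k-t_j)e^{L_F(t_k-t_j)}\delta$. If $\mathrm{Lip}(f)\le\alpha_k^{-N}$, it follows that, for small steps,
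$$\|P_{j,k}f-\tilde P_{j,k}f\|_\infty\le CA\log(1/\alpha_k)\,\alpha_k^{1+cA}\le e^{-c(t_k-t_j)}.$$
Together with (17), this proves the theorem. ∎

### A.4 Proof of Theorem 4.1

**The correctors.** For $0\le i\le n$, define the differential operators
$$\mathcal L_if(x)=\frac1{(i+2)!}\,\mathbb E\,\partial_s^{i+2}f\big(x+s\chi_0+s^2F(x)\big)\Big|_{s=0}.$$
The operator $\mathcal L_0$ is the generator of (2). Each $\mathcal L_i$ involves moments up to order $i+2$ and annihilates constants. Its formal adjoint $\mathcal L_i^*$ therefore maps $\mathcal S$ to Schwartz functions of integral zero.

Write $s=\sqrt{\alpha_k}$ and $\varepsilon=\varepsilon_k$. For $\xi>0$, passing from $k$ to $k+1$ multiplies $s^j\varepsilon^l$ by $(1+s^2\varepsilon/\xi)^{-\kappa_{j,l}}$, where $\kappa_{j,l}=j\xi/2+l(1-\xi)$. Set $p_{0,0}=\pi$ and $p_{0,l}=0$ for $l\ge1$. We impose the formal identity
$$\sum_{i,j,l}s^{i+j}\varepsilon^l\mathcal L_i^*p_{j,l}=\sum_{j,l}s^{j-2}\varepsilon^l\Big[(1+s^2\varepsilon/\xi)^{-\kappa_{j,l}}-1\Big]p_{j,l} \tag{18}$$
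up to order $s^{n-1}$, read as follows.

1. If $\xi=0$, keep only $l=0$ and set the right side to zero. This gives $\mathcal L_0^*p_{j,0}=-\sum_{i=1}^j\mathcal L_i^*p_{j-i,0}$.
2. If $\xi\in(0,1)$, compare coefficients of $s^j\varepsilon^l$. This expresses $\mathcal L_0^*p_{j,l}$ through the $\mathcal L_i^*p_{j-i,l}$ with $i\ge1$ and the $p_{j',l'}$ with $1\le j'\le j$ and $l'<l$.
3. If $\xi=1$, keep only $l=0$, treat $\varepsilon=1/\alpha$ as a number, and compare coefficients of $s^j$. This expresses $(\mathcal L_0^*+\frac j{2\alpha})p_{j,0}$ through the $\mathcal L_i^*p_{j-i,0}$ with $i\ge1$ and the $p_{j',0}$ with $1\le j'<j$. Here $j/(2\alpha)<c\le c_1$.

By induction, every right side is a Schwartz function of integral zero. We take the solutions given by Lemma B.1.

Now expand $\rho_kP_{k,k+1}$ by applying Lemma B.2 to each $p_{j,l}$ with $r=n-j$. Expand $\rho_{k+1}$ by the binomial series. By (18), what remains of the difference is $O(s^{n+2})$, plus $O(s^2\varepsilon^{l_*+1})$ in case 2. The choice of $l_*$ gives $\varepsilon^{l_*+1}=O(s^n)$. Hence
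$$\|\rho_kP_{k,k+1}-\rho_{k+1}\|_w\le C\alpha_k^{1+n/2}. \tag{19}$$

**Summing the errors.** Put $A=n/(2c)$. In case 3, the hypothesis $c\alpha>n/2$ says that $\alpha>A$. Let $j$ be the smallest index with $t_k-t_j\le A\log(1/\alpha_k)$. We have
$$\mu_k-\rho_k=(\mu_j-\rho_j)P_{j,k}+\sum_{l=j}^{k-1}(\rho_lP_{l,l+1}-\rho_{l+1})P_{l+1,k}.$$
Each term has total mass zero, so Theorem 6.3 applies to it.

By (15), the first term is at most $Ce^{-c(t_k-t_j)}(1+\mathcal E_0e^{-ct_j})$. If $j=0$, this is $O(\mathcal E_0e^{-ct_k})$. If $j>0$, minimality gives $e^{-c(t_k-t_j)}\le C\alpha_k^{n/2}$, and the term is again bounded by the right side of (4).

By (19) and (14), the sum is at most
$$C\alpha_k^{n/2}\sum_{l<k}\alpha_le^{-(c-n\varepsilon_0/2)(t_k-t_l)}\le C\alpha_k^{n/2},$$
because $c-n\varepsilon_0/2$ is bounded below by a positive constant. This proves (4), and with it the bound for $d_{\mathcal W}$.

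**Convex sets.** The indicator of a convex set lies between two $[0,1]$-valued, $\delta^{-1}$-Lipschitz functions that agree outside the $\delta$-neighborhood of its boundary. This neighborhood meets each unit cube in volume $O(\delta)$. The $\rho_k$ are bounded in $\mathcal S$, so
$$d_{\mathcal C}(\mu_k,\rho_k)\le\|\mu_k-\rho_k\|_{(\delta)}+C\delta.$$
Take $\delta=\alpha_k^n$. ∎

### A.5 Proofs of the corollaries and the lower bound

*Corollary 4.2.* For $n=1$ we have $\rho_k=\pi$. If third moments vanish, then $\mathcal L_1=0$, so all $p_{1,l}$ vanish and $\rho_k=\pi$ for $n=2$ as well. ∎

*Corollary 4.3.* The two noises have the same $\rho_k$. ∎

*Proposition 4.4.* Apply Theorem 4.1 with $n+1$. The correctors with $j<n$ agree. The right sides of the equations for $p_{n,0}$ and $p'_{n,0}$ differ by a nonzero multiple of
$$\big(\mathbb E(\chi_0\cdot\nabla)^{n+2}-\mathbb E(\chi_0'\cdot\nabla)^{n+2}\big)\pi.$$
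The Fourier transform of this function is a nonzero polynomial times $\hat\pi$, and $\hat\pi(0)=1$. So $p_{n,0}\ne p'_{n,0}$, and a fixed 1-Lipschitz function separates them. The remaining terms are the transient, $O(\alpha_k^{(n+1)/2})$ and, in case 2, $O(\alpha_k^{n/2}\varepsilon_k)$. The last two are absorbed when the steps are small. ∎

*Corollary 5.1.* Pushing a density forward by $x\mapsto x+\alpha_lF(x)$ multiplies its $W^{1,1}$ norm by at most $1+C_1\alpha_l$, where $C_1$ depends only on $F$. Convolution with the noise does not increase this norm. Hence $\|\mu_k-\rho_k\|_{W^{1,1}}=O(k^{C_1\alpha})$. Convolving a bounded test function with $\mathcal N(0,\delta^2I)$ gives
$$\|\mu_k-\rho_k\|_{TV}\le\|\mu_k-\rho_k\|_{(\delta)}+O(\delta k^{C_1\alpha}).$$
Apply (4) with $N=C_1\alpha+n$, and note that $e^{-ct_k}=O(k^{-c\alpha})$. ∎

### A.6 Proof of Theorem 4.5

Put $\Gamma=L^{3/2}+M$ and $G(x)=x-\alpha\nabla U(x)$. Let $\nu_0$ be the law of one coordinate of $\sqrt\alpha\chi_0$, and define
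$$\rho=\pi*\nu_0^{\otimes d},\qquad \pi_t=\pi*\mathcal N(0,2tI).$$
We will show that
$$d_{\mathcal W_2}(\rho,\pi_\alpha)\le C_b\Gamma\sqrt d\,\alpha^2, \tag{20}$$
$$d_{\mathcal W_2}(G_\#\pi_\alpha,\pi)\le\tfrac32\Gamma\sqrt d\,\alpha^2,\qquad d_{\mathcal W_2}(\pi_\alpha,\pi)\le\alpha\sqrt{Ld}. \tag{21}$$

These bounds imply the theorem. The one-step kernel is $\mu P=(G_\#\mu)*\nu_0^{\otimes d}$, and $G$ is $(1-\lambda\alpha)$-Lipschitz. Therefore
$$d_{\mathcal W_2}(\rho P,\rho)\le d_{\mathcal W_2}(G_\#\rho,\pi)\le C_b\Gamma\sqrt d\,\alpha^2.$$
Since $P$ contracts $d_{\mathcal W_2}$ by the factor $1-\lambda\alpha$, summing a geometric series gives the claim with $\rho$ in place of $\pi$. Finally, (20) and (21) give $d_{\mathcal W_2}(\rho,\pi)\le C_b\Gamma\sqrt d\,\alpha/\lambda$.

**Proof of (20).** We exchange all coordinates at once, so that their costs add in squares. Let $\nu_1=\mathcal N(0,2\alpha)$, $\nu_u=(1-u)\nu_0+u\nu_1$ and $\varrho_u=\pi*\nu_u^{\otimes d}$. Let $H$ be the distribution function of $\nu_1-\nu_0$, and let $*_i$ denote convolution in coordinate $i$.

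Then $\partial_u\varrho_u=\sum_i\partial_iJ_i$, where $J_i$ is $\pi*_iH$ convolved with $\nu_u$ in all other coordinates. The Benamou–Brenier inequality [AGS08, Theorem 8.3.1], followed by Jensen's inequality for $(x,y)\mapsto x^2/y$, gives
$$d_{\mathcal W_2}(\rho,\pi_\alpha)^2\le\int_0^1\sum_i\int\frac{J_i^2}{\varrho_u}\,dx\,du\le\sup_u\sum_i\int\frac{(\pi*_iH)^2}{\pi*_i\nu_u}\,dx. \tag{22}$$

The upper bound on the Hessian gives
$$\pi(x-ye_i)\ge\pi(x)\exp\big(y\,\partial_iU(x)-Ly^2/2\big). \tag{23}$$
Averaging (23) over $y\sim\nu_u$ yields $\pi*_i\nu_u\ge e^{-L\alpha}\pi$. Integrating it over $x$ yields $\mathbb E_\pi e^{y\partial_iU}\le e^{Ly^2/2}$. In particular,
$$\partial_i^3\pi/\pi=-\partial_i^3U+3\,\partial_iU\,\partial_i^2U-(\partial_iU)^3$$
has $L^4(\pi)$ norm at most $C\Gamma$. By (23) and the Cauchy–Schwarz inequality,
$$\int\frac{(\partial_i^3\pi)(x-ye_i)^2}{\pi(x)}\,dx\le e^{Ly^2/2}\,\mathbb E_\pi\big[(\partial_i^3\pi/\pi)^2e^{y\partial_iU}\big]\le C\Gamma^2e^{3Ly^2/2}.$$

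The laws $\nu_0$ and $\nu_1$ share three moments, so $H$ is orthogonal to $1,y,y^2$. Also $|H(y)|\le C_be^{-y^2/(4\alpha)}$. Taylor's formula and Minkowski's inequality now give
$$\|\pi*_iH\|_{L^2(1/\pi)}\le C_b\Gamma\int|y|^3e^{-y^2/(4\alpha)+3Ly^2/4}\,dy\le C_b\Gamma\alpha^2,$$
where we used $\alpha\le1/(6L)$. Inserting this in (22) proves (20).

**Proof of (21).** Let $X_t=X_0+\sqrt2W_t$ with $X_0\sim\pi$, and put $b_t=-\nabla\log\pi_t$. Then $b_t(X_t)=\mathbb E[\nabla U(X_0)\mid X_t]$, so
$$\|b_t\|_{L^2(\pi_t)}^2\le\mathbb E_\pi|\nabla U|^2=\mathbb E_\pi\Delta U\le Ld.$$
The reversed process $u\mapsto X_{t-u}$ has generator $\Delta-2b_{t-u}\cdot\nabla$ [HP86]. Itô's formula for $\nabla U$ gives
$$b_t(X_t)-\nabla U(X_t)=\int_0^t\mathbb E\big[(\nabla\Delta U-2\nabla^2U\,b_u)(X_u)\mid X_t\big]\,du.$$
Hence $\|b_t-\nabla U\|_{L^2(\pi_t)}\le t(M+2L^{3/2})\sqrt d$.

We have $\nabla b_t\succeq0$ by log-concavity. Also $\nabla b_t\preceq LI$, since $\nabla b_t$ is a conditional mean of $\nabla^2U$ minus a covariance matrix. So the flow $\dot Y_t=b_t(Y_t)$ with $Y_0\sim\pi$ is well defined, and $Y_t\sim\pi_t$ by the heat equation. It satisfies $\|Y_\alpha-Y_t\|_{L^2}\le(\alpha-t)\sqrt{Ld}$, which gives the second bound in (21). For the first,
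$$\|G(Y_\alpha)-Y_0\|_{L^2}\le\int_0^\alpha\|b_t(Y_t)-\nabla U(Y_\alpha)\|_{L^2}\,dt\le\frac{\alpha^2}2(M+3L^{3/2})\sqrt d.\qquad∎$$

## Appendix B. Auxiliary Lemmas

**Lemma B.1.** *We have $\pi\in\mathcal S$. If $g\in\mathcal S$ has integral zero and $0\le\omega<c_1$, then*
$$p=-\int_0^\infty e^{\omega t}\,g\mathcal P_t\,dt$$
*belongs to $\mathcal S$, has integral zero, and solves $(\mathcal L_0^*+\omega)p=g$.*

*Proof.* By (3) and the Cauchy–Schwarz inequality, $\int w^r\,d|g\mathcal P_t|\le C_re^{-c_1t}$ for every $r$. Thus $p$ is a signed measure of total mass zero with all moments.

Let $\mathcal M$ be the class of smooth functions whose derivatives of all orders grow at most polynomially. Integrating $\frac d{dt}\big(e^{\omega t}g(\mathcal P_tf)\big)$ gives $p((\mathcal L_0+\omega)f)=g(f)$ for $f\in\mathcal M$. Take $f=\psi e^{i\theta\cdot x}$ with $\psi\in\mathcal M$. Then
$$\tfrac12\theta^T\Sigma\theta\;p(\psi e^{i\theta\cdot x})=p\Big(e^{i\theta\cdot x}\big[i\theta\cdot(F\psi+\Sigma\nabla\psi)+(\mathcal L_0+\omega)\psi\big]\Big)-g(\psi e^{i\theta\cdot x}).$$
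If $p(\psi e^{i\theta\cdot x})=O(|\theta|^{-r})$ for all $\psi\in\mathcal M$, this identity improves $r$ to $r+1$. Starting from $r=0$ and taking monomials for $\psi$, we get $\hat p\in\mathcal S$. The same argument with $g=0$ and $\omega=0$ applies to $\pi$. ∎

**Lemma B.2.** *Let $P^{(s)}$ be the kernel of $x\mapsto x+s\chi_0+s^2F(x)$. For $p\in\mathcal S$, $1\le r\le n$ and $0<s\le1$,*
$$\Big\|pP^{(s)}-p-\sum_{i<r}s^{i+2}\mathcal L_i^*p\Big\|_w\le Cs^{r+2}.$$

*Proof.* For $(y,\tau)$ near zero, $\mathrm{id}+y+\tau F$ is a global diffeomorphism. By the change of variables formula, $(y,\tau)\mapsto(\mathrm{id}+y+\tau F)_\#p$ is a smooth map into $L^1(w)$. Fix $\chi_0$, substitute $(y,\tau)=(s\chi_0,s^2)$, and expand in $s$ up to order $r+1$. Put $\zeta=s(1+|\chi_0|)$.

If $\zeta$ is below a small constant, Taylor's theorem bounds the remainder by $C\zeta^{r+2}$. Otherwise, the pushforward has norm at most $C(1+\zeta)$, and the term of order $i$ has norm at most $C\zeta^i$. The remainder is then again at most $C\zeta^{r+2}$.

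Take expectations. The linear term vanishes because the noise is centered. Testing against smooth functions identifies the other coefficients as the $\mathcal L_i^*p$. ∎

**Lemma B.3.** *Let $\gamma=\mathrm{id}+t^pX$ and $\gamma'=\mathrm{id}+t^{p'}Y$, where $p,p'\ge1$ and $X,Y$ are bounded in every $C^s$ norm, uniformly in $t$. For small $t$, in every $C^s$ norm,*
$$(\gamma'\gamma)^{-1}\gamma\gamma'=\mathrm{id}+t^{p+p'}\big([X,Y]+O(t)\big).$$

*Proof.* By Taylor's formula,
$$E:=\gamma\gamma'-\gamma'\gamma=t^p(X\circ\gamma'-X)-t^{p'}(Y\circ\gamma-Y)=t^{p+p'}\big([X,Y]+O(t)\big).$$
The map $\kappa=(\gamma'\gamma)^{-1}$ equals $\mathrm{id}+O(t)$ in every $C^s$ norm. Therefore
$$\kappa\gamma\gamma'-\mathrm{id}=\int_0^1D\kappa(\gamma'\gamma+uE)\,E\,du=(I+O(t))E.\qquad∎$$
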